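\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\hW}{\widehat W}
\newcommand{\hP}{\widehat P}
\newcommand{\hS}{\widehat S}
\newcommand{\hV}{\widehat V}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Federated LoRA Fine-Tuning via Nested Trimming:\\ Sharp Contamination Threshold and Minimax Subspace Recovery}
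\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated low-rank adaptation (LoRA) can improve on local fine-tuning once the server learns the row space that the clients' adapters share. We study this problem when the backbone is unknown and some clients send arbitrary matrices. The CLAIR procedure of He, Chen and Feng recovers a rank-$r$ space when the contaminated fraction is at most of order $1/r$, and we show that its convex program cannot do better. We propose Nested Semidefinite Trimming (NEST), a polynomial-time procedure without this restriction. In the noiseless case, NEST is exact whenever the largest spectral leverage of a client pair, multiplied by the number of benign pairs that the contamination budget can cover, is below one. No estimator admits a larger constant. All our guarantees hold under a weaker margin condition, which Gaussian adapters satisfy at every contaminated fraction below one half, uniformly in the rank. With sub-Gaussian errors and misaligned adapters, we determine the minimax Frobenius rate jointly in the dimensions, the number of clients, the noise, the misalignment and the contamination. NEST attains it with no logarithmic or condition-number loss. We also obtain collaborative-set recovery, and a gain over local fine-tuning that needs no separation between benign and contaminated clients.
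\end{abstract}

\section{Introduction}
Low-rank adaptation \cite{hu} fine-tunes a pretrained weight matrix $W_0\in\R^{q\times p}$ by adding a product $BA$ of small rank $r$. When $K$ clients adapt one model to related tasks, their right factors often carry common information, while their left factors remain personal \cite{guo}. A server that knows the common row space can average away the clients' errors in all other directions. Learning this space is harder when $W_0$ is unavailable and some clients are unrelated or malicious.

He, Chen and Feng \cite{he} formalized this problem and proposed CLAIR. Their method stacks the $G=\binom K2$ differences between local estimators and splits the result into a low-rank part and a block-sparse part. Let $s$ be the number of pairs that involve a contaminated client, and let $\mu\ge1$ be a block incoherence parameter. Their main theorems give exact recovery of the row space without noise, and an error of $O_\pr(K^{-1/2})$ with noise. Both require $\mu rs/G<1/16$. The noisy result also takes $p,q,r$ fixed, the contaminated adapters bounded, and the local noise and misalignment of order $K^{-1/2}$.

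The first question left open is how much contamination can be tolerated. The condition above forces the contaminated fraction below $1/(31r)$, about $0.4\%$ at rank eight. Similar restrictions appear for vector data with deterministic inliers. Outlier Pursuit allows an outlier-to-inlier ratio of $9/(121\mu r)$ \cite{xu}, and thresholding allows a fraction $1/(128\mu^2r)$ \cite{cjn}. The guarantees of \cite{maunu} have better constants and the same order in $r$, up to logarithms. Many more outliers can be handled if their positions are restricted \cite{hardt,lerman}. Sum-of-squares methods give rank-free tolerance for large i.i.d.\ samples from distributions with certifiable moment bounds \cite{kss,bk}. Robust distributed PCA does so when every honest node can estimate the whole subspace \cite{cd,sv}. These results do not locate the threshold for deterministic matrix-valued updates with an unknown offset.

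The second question is the best achievable accuracy. Sharp rates for shared subspaces have been obtained in several uncontaminated models \cite{agterberg,cck}, and \cite{tgf} treats outlier tasks with vector parameters. Tian, Li and Avella Medina \cite{tla} show that broad classes of penalized multi-task estimators pay a dimension factor in the contamination term. They remove that factor for tasks that vary around a common center. In federated LoRA the variation between benign clients is the signal itself, and its direction must be estimated.

We answer both questions with Nested Semidefinite Trimming (NEST). Its first step finds weights on client pairs whose scatter matrix is certified to be dominated by that of every large group of clients. Its second step refines the resulting subspace through a robust estimating equation.

Theoretically, we replace the condition $\mu rs/G<1/16$ by $\theta N<1$, where $\theta\le\mu r/G$ is a spectral leverage and $N\le s$ counts pairs (Theorem~\ref{th:exact}). The leverage $\theta$ can be $r$ times smaller than its Frobenius counterpart, and the constant one is optimal (Theorem~\ref{th:sharp}). No tuning lets the CLAIR program achieve this (Proposition~\ref{prop:clair}). With noise level $\tau$, misalignment $h$, signal strength $\kappa$ and at most $f$ contaminated clients, we prove that the minimax Frobenius error for the row-space projector has order
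\[
\frac{h}{\sqrt\kappa}+\tau\sqrt{\frac{rp}{K\kappa}}+\tau\sqrt{\frac{f}{K\kappa}}+\frac{\sqrt r\,q\tau^2}{\kappa},
\]
and that NEST attains it (Theorems~\ref{th:upper} and~\ref{th:lower}). The contamination term involves none of $p,q,r$.

Several ingredients are borrowed. The model, the pairwise contrasts, the voting rule and the form of the final refinement come from \cite{he}. Our trimming certificate is a matrix version of the duality for budgeted uncertainty \cite{bs}, in the spirit of \cite{btn}. Trimming twice, once for each member of a pair, follows the repeated-median scale estimator of \cite{rc}. The second step lifts selection variables as in sum-of-squares regression \cite{kkm,bp,ckmy}, and its objective relaxes the resilience criterion of \cite{scv}.

\subsection{Notation}
We write $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The order $\preceq$ is the semidefinite order. The $i$th largest eigenvalue and singular value are $\lambda_i(\cdot)$ and $\sigma_i(\cdot)$. For an orthogonal projector $P$, put $P^\perp=I-P$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\E|X|^k)^{1/k}$, and $\|X\|_{\psi_1}$ has $k^{-1}$ in place of $k^{-1/2}$. Positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

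\section{Problem setup}
The server receives matrices $\hW^{(1)},\dots,\hW^{(K)}\in\R^{q\times p}$. For $k$ in an unknown benign set $\cC\subseteq[K]$,
\begin{equation}\label{eq:model}
\hW^{(k)}=W^{(k)}+\Xi^{(k)},\qquad W^{(k)}=W_0+B^{(k)}A+H^{(k)}.
\end{equation}
Here $A\in\R^{r\times p}$ has orthonormal rows, $r<\min(p,q)$, and $\Xi^{(k)}$ is the local estimation error. The set $\cC$ and the matrices $W_0,A,B^{(k)},H^{(k)}$ are deterministic and unknown. The model of \cite{he} is the case $H^{(k)}=B^{(k)}(A^{(k)}-A)$ with $\|A^{(k)}-A\|_\F\le\delta$. Our target is $P_A=A^\T A$.

The remaining reports are arbitrary. They may be unbounded, have full rank, and depend on all the benign reports. The server knows an integer budget $f\ge1$ such that
\[
m:=|\cC|\ge K-f,\qquad K\ge2f+2 .
\]

Let $\cG$ be the set of pairs $g=(j,k)$ with $j<k$, and let $\cG_0$ contain the pairs within $\cC$. For a family $Y^{(k)}$ with client superscripts, define the scaled contrast $Y_g=(Y^{(j)}-Y^{(k)})/K$, and let $\bar Y$ be the average over $\cC$. Expanding the square gives
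\begin{equation}\label{eq:pairs}
\sum_{g\in\cG_0}Y_g^\T Y_g=\frac m{K^2}\sum_{k\in\cC}(Y^{(k)}-\bar Y)^\T(Y^{(k)}-\bar Y)\preceq\frac1K\sum_{k\in\cC}Y^{(k)\T}Y^{(k)}.
\end{equation}
With $E^{(k)}=H^{(k)}+\Xi^{(k)}$, the observed contrasts $D_g:=\hW_g$ satisfy $D_g=B_gA+E_g$ on $\cG_0$. Finally, set
\[
\Sigma=\sum_{g\in\cG_0}B_g^\T B_g,\qquad \Sigma_B=\frac{K^2}{m^2}\Sigma,\qquad
N=\binom m2-\binom{m-f}2=\frac{f(2m-f-1)}2 .
\]
Thus $\Sigma_B$ is the empirical covariance of the benign left factors, and $\Sigma\preceq\Sigma_B\preceq4\Sigma$. The number $N\le fK$ counts the benign pairs that meet a given set of $f$ benign clients.

\section{Methodology}
\subsection{The pilot estimator}
We first relax the operation of discarding at most $f$ clients. Let $\cQ_d$ be the convex cone of families $(Q,Q_j,Q_g)_{j\in[K],g\in\cG}$ of symmetric $d\times d$ matrices such that
\begin{equation}\label{eq:cone}
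0\preceq Q_g\preceq Q_j\preceq Q\ \ (j\in g),\qquad
\sum_j(Q-Q_j)\preceq fQ,\qquad
\sum_{g\ni j}(Q_j-Q_g)\preceq fQ_j\ \ (j\in[K]).
\end{equation}
For any $Q\succeq0$, it contains the \emph{benign family} $Q_j=1\{j\in\cC\}Q$, $Q_g=1\{g\in\cG_0\}Q$.

Next we need a lower bound on a sum whose terms cannot all be trusted. If $T_i\preceq\Lambda$ for all $i$ and $\Lambda\succeq0$, then $\sum_iT_i-f\Lambda$ lies below every subsum that omits at most $f$ terms. We apply this first to the pairs containing a given client, and then across clients. For $\lambda\ge0$, the pilot program is
\begin{equation}\label{eq:pilot}
\begin{aligned}
\text{maximize }\ &x\quad\text{over }(x,x_j,x_g)\in\cQ_1,\ x\le1,\ \text{ and symmetric }T_g,\ \Lambda_j\succeq0,\ \Lambda\succeq0,\\
\text{subject to }\ &T_g\preceq D_g^\T D_g,\qquad T_g\preceq\Lambda_j\ \ (j\in g),\qquad T_j:=\sum_{g\ni j}T_g-f\Lambda_j\preceq\Lambda,\\
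&\sum_gx_gD_g^\T D_g\preceq\frac12\Bigl(\sum_jT_j-f\Lambda\Bigr)+\lambda I .
\end{aligned}
\end{equation}
From its solution, form
\[
\hS=\sum_gx_gD_g^\T D_g+\lambda I,\qquad F=\hV(\hV^\T\hS\hV)^{-1/2},
\]
where $\hV\in\R^{p\times r}$ contains $r$ leading orthonormal eigenvectors of $\hS$.

\subsection{Robust estimating equations}
Suppose each pair supplies a score $\psi_g(\vartheta)=b_g-\Phi_g\vartheta$, where $\vartheta\in\R^n$ and $\Phi_g$ is symmetric. We seek a parameter whose retained scores have a small sum that stays small after further deletions. For a family $y=(y_g)_{g\in\cG}$ of matrices with Gram matrix $\Gamma(y)=(\langle y_g,y_{g'}\rangle)$, define
\[
\cR(y)=\Bigl\|\sum_gy_g\Bigr\|_\F^2+\min\Bigl\{fKa_0+\sum_ga_g:\ a_0,a_g\ge0,\ \Gamma(y)\preceq\operatorname{diag}(a_0+a_g)\Bigr\}.
\]
Over $(Q,Q_j,Q_g)\in\cQ_{n+1}$ and matrices $U,U_g$ with $n+1$ rows and a common number of columns, solve
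\begin{equation}\label{eq:score}
\text{minimize }\ \cR\bigl(([\,b_g,\,-\Phi_g\,]U_g)_{g\in\cG}\bigr)\quad\text{subject to}\quad
UU^\T=Q,\ \ U_gU^\T=U_gU_g^\T=Q_g,\ \ Q_{11}=1.
\end{equation}
The output $\widehat\vartheta$ is the first column of $Q$ with its first entry removed.

\subsection{The NEST procedure}
After the pilot step, put $Z_g=D_gF$ and apply \eqref{eq:score} to the vectorized regression scores
\begin{equation}\label{eq:reg}
\psi_g(\Theta)=Z_g^\T(D_g-Z_g\Theta),\qquad\Theta\in\R^{r\times p}.
\end{equation}
The NEST estimator $\hP$ is a rank-$r$ orthogonal projector whose range contains $\row(\widehat\Theta)$. To refine the local models, apply \eqref{eq:score} once more, with
\begin{equation}\label{eq:loc}
\psi_{(j,k)}(M)=K^{-2}\bigl\{\tfrac12(\hW^{(j)}+\hW^{(k)})\hP^\perp-M\bigr\},\qquad M\in\R^{q\times p}.
\end{equation}
Client $k$ receives $\widetilde W^{(k)}=\hW^{(k)}\hP+\widehat M$.

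\section{Computation}
Program \eqref{eq:pilot} is a semidefinite program with $O(K^2)$ constraints of order at most $p$. Program \eqref{eq:score} depends on $U$ and the $U_g$ only through the Gram matrix of their rows, which has order $(G+1)(n+1)$. Its equality constraints, the matrix $\Gamma(y)$ and the term $\|\sum_gy_g\|_\F^2$ are all linear in this Gram matrix. Hence \eqref{eq:score} is also a semidefinite program, with $n=rp$ or $n=pq$.

NEST therefore runs in time polynomial in $K,p,q$, under the usual convention that rounding errors in semidefinite constraints are ignored. The proofs apply to any feasible points whose objective values are within a factor of two of optimal.

\section{Recovery analysis}
We first give a condition under which the row space is identified. We then treat exact recovery, noisy recovery and the detection of contaminated clients. All proofs are in the Supplementary Material.

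\subsection{Identifiability}
A direction of $\row(A)$ along which only $f$ benign clients vary could have been planted by the contaminated clients. The following condition excludes this. It asks that some variation remain after the pairwise contributions are capped and $N$ caps are subtracted.

\begin{assumption}[Margin]\label{ass:margin}
We have $\Sigma\succ0$. For some $\gamma\in(0,1]$, there are symmetric matrices $R$ and $R_g$, $g\in\cG_0$, with
\[
0\preceq R_g\preceq B_g^\T B_g,\qquad R_g\preceq R,\qquad\sum_{g\in\cG_0}R_g-NR\succeq\gamma\Sigma .
\]
\end{assumption}

When $\Sigma\succ0$, define the \emph{spectral leverage} $\theta=\max_{g\in\cG_0}\|B_g\Sigma^{-1/2}\|_\op^2$.

\begin{lemma}\label{lem:margin}
(i) If $\theta N<1$, Assumption~\ref{ass:margin} holds with $\gamma=1-\theta N$.

(ii) Let $q\ge2r$, $\zeta\in(0,1)$ and $f\le(1-\zeta)K/2$. Let $B^{(1)},\dots,B^{(K)}$ have independent standard normal entries. With probability at least $1-2e^{-\zeta^4K/128}$, we have $\sum_kB^{(k)\T}B^{(k)}\preceq9KqI$, and every $\cC$ with $|\cC|\ge K-f$ satisfies Assumption~\ref{ass:margin} with $\gamma=c\zeta^6$ and has $\Sigma_B\succeq c\zeta^6qI$.
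\end{lemma}

To compare with \cite{he}, note that the blocks $B_g\Sigma^{-1/2}$ stack to an orthonormal basis for the column space of the benign contrasts. Their Block-IC condition therefore reads $\max_g\|B_g\Sigma^{-1/2}\|_\F^2\le\mu r/G$. Their Theorems~1 and~2 assume $\sqrt{\mu rs/G}<ab/(1+a)^2$ for some $a,b\in(0,1)$, and the right side is below $1/4$. With $f=K-m$ we have $N\le fm\le s$, so their hypotheses imply
\begin{equation}\label{eq:compare}
\theta N\le\mu rs/G<1/16 .
\end{equation}
Thus Assumption~\ref{ass:margin} holds with $\gamma=15/16$ in their setting. It still holds with $\gamma=1/2$ if the budget overstates $K-m$ by a factor of eight.

\subsection{Exact recovery}
In this subsection $E^{(k)}=0$ for all $k\in\cC$.

\begin{theorem}[Exact recovery]\label{th:exact}
Suppose Assumption~\ref{ass:margin} holds for some $\gamma>0$; in particular, it suffices that $\theta N<1$. Then, for all values of the contaminated reports, the pilot estimator with $\lambda=0$ satisfies $\row(\hS)=\row(A)$.
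\end{theorem}

The only input besides the reports is $f$, so the rank is recovered as well. The condition $\theta N<1$ cannot be relaxed, even with unlimited computation.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\ell=\min(f,\lfloor q/r\rfloor)$. There are two noiseless models with $m=K-f$ that produce identical reports, have different row spaces, and both satisfy
\[
\theta N=1\quad\text{if }q\ge rf,\qquad\qquad\theta N\le1+\frac{f-1}{2\ell(K-2f)}\quad\text{in general}.
\]
In both models every client, benign or not, reports a LoRA update of rank at most $r$.
\end{theorem}

The threshold is thus exact for $q\ge rf$, and asymptotically exact for every $q>r$ as $f/K\to0$.

A different procedure is needed to reach it. Let $D$ stack all the $D_g$. The noiseless CLAIR program is
\begin{equation}\label{eq:clair}
\min_{L,S}\ \|L\|_*+\xi\sum_g\|S_g\|_\F\quad\text{subject to}\quad L+S=D,
\end{equation}
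where $S_g$ is the $g$th block of $S$ and $\xi>0$ is a tuning parameter.

\begin{proposition}\label{prop:clair}
Fix any noiseless benign reports, and suppose $rm(K-m)>G$. There are rank-one contaminated adapters such that, for every $\xi>0$, no solution of \eqref{eq:clair} has $\row(L)=\row(A)$.
\end{proposition}

The hypothesis holds at every contaminated fraction between $1/r$ and $1/2$. For Gaussian adapters, Lemma~\ref{lem:margin}(ii) and Theorem~\ref{th:exact} show that NEST is exact with high probability at each fixed fraction below $1/2$.

\subsection{Stable recovery}
We now allow misalignment and estimation error.

\begin{assumption}[Signal and misalignment]\label{ass:signal}
We have $\lambda_r(\Sigma_B)\ge\kappa>0$ and $K^{-1}\sum_{k\in\cC}\|H^{(k)}\|_\F^2\le h^2$.
\end{assumption}

\begin{assumption}[Errors]\label{ass:noise}
The matrices $\Xi^{(k)}$, $k\in\cC$, are independent and centered, and $\|\langle M,\Xi^{(k)}\rangle\|_{\psi_2}\le\tau\|M\|_\F$ for all $M$.
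\end{assumption}

Assumption~\ref{ass:noise} is the error condition of \cite{he}, imposed only on benign clients. The error covariances are unknown and may differ between clients. We need no upper bound on $\|B^{(k)}\|_\F$ or $\lambda_1(\Sigma_B)$. For $t\ge0$, define
\[
\nu_t=h^2+\tau^2\Bigl(q+\frac{p+t}K\Bigr),\qquad
\Delta_t=\frac h{\sqrt\kappa}+\tau\sqrt{\frac{r(p+t)}{K\kappa}}+\tau\sqrt{\frac f{K\kappa}}+\frac{\sqrt r\,q\tau^2}\kappa .
\]

\begin{theorem}[Noisy recovery]\label{th:upper}
There are absolute constants $C_0,C\ge1$ with the following property. Suppose Assumptions~\ref{ass:margin}--\ref{ass:noise} hold, $t\ge0$, and
\begin{equation}\label{eq:window}
C_0\nu_t\le\lambda\le\gamma^3\kappa/768 .
\end{equation}
Then, with probability at least $1-2e^{-t}$, simultaneously for all values of the contaminated reports,
\[
\|\hP-P_A\|_\F\le C\gamma^{-3}\Delta_t .
\]
\end{theorem}

The bound does not depend on where $\lambda$ lies in the window \eqref{eq:window}. Each of its four terms is necessary.

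\begin{theorem}[Minimax lower bound]\label{th:lower}
Fix $\zeta\in(0,1)$. There are $c,\gamma_0,K_0>0$, depending only on $\zeta$, with the following property. Suppose $K\ge K_0$, $1\le f\le(1-\zeta)K/2$, $2r\le\min(p,q)$, $\gamma\le\gamma_0$ and $\nu_0\le\kappa$. Then
\[
\inf_{\widetilde P}\ \sup\ \pr\bigl(\|\widetilde P-P_A\|_\F\ge c\Delta_0\bigr)\ge\frac14,
\]
where the infimum is over all estimators and the supremum is over all models satisfying Assumptions~\ref{ass:margin}--\ref{ass:noise}.
\end{theorem}

Take $t=2p$ in Theorem~\ref{th:upper}. For fixed $\zeta$ and $\gamma\le\gamma_0$, the two theorems show that $\Delta_0$ is the minimax rate whenever $\nu_0/\kappa$ is below a small constant. Above that constant the minimax error is bounded away from zero, since the class of models grows with $h$ and $\tau$.

Theorem~\ref{th:upper} contains the rate of \cite[Theorem~2]{he}. There the dimensions and $\kappa$ are fixed, $h$ and $\tau$ are $O(K^{-1/2})$, and \eqref{eq:compare} holds. The choice $\lambda=K^{-1/2}$ then gives an error of $O_\pr(K^{-1/2})$. If in addition $h=0$, the error is $O_\pr(\sqrt f/K)$, which is of smaller order whenever $f=o(K)$. In fixed dimension, consistency now requires only $h,\tau\to0$, at any speed relative to $K$.

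\subsection{Collaborative-set recovery}
The voting rule of \cite{he} can be run with our projector. For a threshold $\tau_n$, let
\[
\widehat\cC=\Bigl\{k:\ \#\bigl\{j\ne k:\|(\hW^{(j)}-\hW^{(k)})\hP^\perp\|_\F\le\tau_n\bigr\}\ge f\Bigr\}.
\]
For this result only, assume that all $K$ clients follow their model. That is, $W^{(k)}=W_0+B^{(k)}A^{(k)}$, where $A^{(k)}$ has orthonormal rows and $\|B^{(k)}\|_\F\le B$. The errors obey Assumption~\ref{ass:noise} for every $k$, and $\|A^{(k)}-A\|_\F\le\delta$ on $\cC$. Put $\beta_{\min}=\min_{j\in\cC,k\notin\cC}\|(W^{(j)}-W^{(k)})P_A^\perp\|_\F$.

\begin{corollary}\label{cor:set}
Assume the conditions of Theorem~\ref{th:upper}, and set $\eta_t=CB(\delta+\gamma^{-3}\Delta_t)+C\tau\sqrt{pq+t+\log K}$ for a large enough $C$. If $\eta_t\le\tau_n<\beta_{\min}-\eta_t$, then $\pr(\widehat\cC=\cC)\ge1-3e^{-t}$.
\end{corollary}

\section{Error analysis}
A contaminated client that imitates the benign ones cannot be detected. NEST improves the benign models even then.

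\begin{theorem}[Gain without separation]\label{th:gain}
Under the conditions of Theorem~\ref{th:upper}, with probability at least $1-3e^{-t}$,
\[
\frac1m\sum_{k\in\cC}\|\widetilde W^{(k)}-W^{(k)}\|_\F^2\le C\gamma^{-8}\Bigl\{h^2+q\tau^2\Bigl(r+\frac{p+t}K\Bigr)\Bigr\}.
\]
\end{theorem}

Suppose the error covariances are comparable to $\tau^2I$, so that the local risk has order $pq\tau^2$. For fixed $\gamma$, $t\le p$ and $h^2=O(qr\tau^2)$, the bound is a fraction $O(r/p+1/K)$ of the local risk. The same ratio appears in \cite[Theorem~6]{he}, which assumes a gap $\beta_{\min}$ and the restriction \eqref{eq:compare}. Their statement is for each client in expectation, whereas ours is for the average over clients with high probability.

\section{Summary}
The contamination that federated LoRA can tolerate is governed by the spectral leverage of client pairs, and need not decrease with the adapter rank. NEST reaches the resulting threshold in polynomial time and attains the minimax rate under noise.

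The results are theoretical, and the semidefinite programs are too large for direct use on language-model layers. We have not optimized the powers of $\gamma$. The lower bound concerns the whole class defined by Assumptions~\ref{ass:margin}--\ref{ass:noise}. Faster rates may hold if the error covariance is known, or if $\theta N$ is assumed to tend to zero.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{proposition}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\numberwithin{equation}{section}

\section{Proofs for identifiability and exact recovery (Sections 5.1--5.2)}
\subsection{Notation}
Put $L_0=A^\T\Sigma A$ and $\Omega=\sum_{g\in\cG_0}E_g^\T E_g$. For $g\in\cG_0$, the identity $D_g=B_gA+E_g$ gives
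\begin{equation}\label{eq:split}
\tfrac12A^\T B_g^\T B_gA-E_g^\T E_g\preceq D_g^\T D_g\preceq2A^\T B_g^\T B_gA+2E_g^\T E_g .
\end{equation}
The constraints \eqref{eq:cone} are preserved by sums of families, and by applying a map $Q\mapsto\Pi Q\Pi^\T$ to every member. We use standard net arguments and the Hoeffding, Bernstein, bounded-differences and Gaussian concentration inequalities; see \cite{vershynin}.

\subsection{Margin condition}
\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For (i), take $R_g=B_g^\T B_g$ and $R=\theta\Sigma$.

For (ii), we use \cite[Proposition~A.3]{hmt}: a $q\times r$ standard Gaussian matrix $Z$ with $q\ge r\ge2$ satisfies
\[
\pr\{\sigma_r(Z)\le x\}\le\{e\sqrt q\,x/(q-r+1)\}^{q-r+1}.
\]
For $q\ge2r$ and $u=\zeta^2/(16e)$, this gives $\pr\{\sigma_r(Z)\le u\sqrt q\}\le2eu=\zeta^2/8$. The same bound holds for $r=1$, by appending a column and using $q-1\ge q/2$.

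Call a pair in $\cG$ \emph{poor} if $\sigma_r(B^{(j)}-B^{(k)})\le u\sqrt{2q}$. The expected number of poor pairs is at most $\zeta^2K^2/16$, and changing one client changes the number by at most $K$. By bounded differences, there are at most $\zeta^2K^2/8$ poor pairs, except with probability $e^{-\zeta^4K/128}$. The stacked matrix of the $B^{(k)}$ has spectral norm at most $2\sqrt{Kq}+\sqrt r\le3\sqrt{Kq}$, except with probability $e^{-Kq/2}$.

On these events, fix $\cC$ and let $R=2qu^2K^{-2}I$. Take $R_g=0$ for poor pairs and $R_g=R$ otherwise. Since $m-f\ge\max(2,\zeta K)$, we have $\binom{m-f}2\ge\zeta^2K^2/4$. Hence
\[
\Sigma\succeq\sum_{g\in\cG_0}R_g-NR\succeq\frac{\zeta^2K^2}8R=\frac{qu^2\zeta^2}4I .
\]
Also $\Sigma\preceq9qI$ by \eqref{eq:pairs}. The claims follow with $\gamma=u^2\zeta^2/36$.
\end{proof}

\subsection{Supporting results}
\begin{lemma}\label{lem:count}
Every family in $\cQ_d$ satisfies $\sum_{g\in\cG_0}Q_g\succeq\binom{m-f}2Q$, or equivalently $\sum_{g\in\cG_0}(Q-Q_g)\preceq NQ$. Under Assumption~\ref{ass:margin}, every family in $\cQ_r$ satisfies
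\[
\sum_{g\in\cG_0}\langle B_g^\T B_g,Q_g\rangle\ge\gamma\langle\Sigma,Q\rangle .
\]
\end{lemma}
\begin{proof}
The summands in \eqref{eq:cone} are positive semidefinite, so we may drop those that involve contaminated clients. This gives $\sum_{j\in\cC}Q_j\succeq(m-f)Q$, and $\sum_{g\in\cG_0,\,g\ni j}Q_g\succeq(m-1-f)Q_j$ for $j\in\cC$. Summing the latter over $j\in\cC$ counts each pair twice and proves the first claim. For the second,
\[
\sum_{\cG_0}\langle B_g^\T B_g,Q_g\rangle\ge\sum_{\cG_0}\langle R_g,Q_g\rangle
\ge\sum_{\cG_0}\langle R_g,Q\rangle-\sum_{\cG_0}\langle R,Q-Q_g\rangle
\ge\Bigl\langle\sum_{\cG_0}R_g-NR,\,Q\Bigr\rangle\ge\gamma\langle\Sigma,Q\rangle.\qedhere
\]
\end{proof}

The next result is deterministic. It shows that the pilot approximates the benign scatter in every direction.

\begin{proposition}\label{prop:sandwich}
If Assumption~\ref{ass:margin} holds and $\lambda\ge2\|\Omega\|_\op$, then
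\[
\frac{\gamma^2}{16}(L_0+\lambda I)\preceq\hS\preceq3(L_0+\lambda I).
\]
\end{proposition}
\begin{proof}
\emph{Upper bound.} Take any feasible point of \eqref{eq:pilot}. A client $j\in\cC$ lies in at most $f$ pairs outside $\cG_0$, and each has $T_g\preceq\Lambda_j$. Thus $T_j\preceq\sum_{g\in\cG_0,\,g\ni j}D_g^\T D_g$. There are at most $f$ other clients, and each has $T_j\preceq\Lambda$. By \eqref{eq:split},
\[
\frac12\Bigl(\sum_jT_j-f\Lambda\Bigr)\preceq\sum_{g\in\cG_0}D_g^\T D_g\preceq2L_0+2\Omega .
\]
The last constraint now gives $\hS\preceq2L_0+2\Omega+2\lambda I\preceq3(L_0+\lambda I)$.

\emph{A feasible point with $x=\gamma/4$.} Let $(x,x_j,x_g)$ be the benign family, and put $R'=\frac12A^\T RA$. Set
\[
T_g=\tfrac12A^\T R_gA-E_g^\T E_g\ \ (g\in\cG_0),\qquad\Lambda_j=R'\ \ (j\in\cC),\qquad\Lambda=(m-1-f)R',
\]
and let all other $T_g$ and $\Lambda_j$ be zero. Then $T_g\preceq D_g^\T D_g$ by \eqref{eq:split}, and $T_g\preceq\Lambda_j$ for $j\in g$. Also $T_j\preceq(m-1)R'-fR'=\Lambda$ for $j\in\cC$, and $T_j=0$ otherwise. Since $fm+f(m-1-f)=2N$,
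\[
\frac12\Bigl(\sum_jT_j-f\Lambda\Bigr)=\frac12A^\T\Bigl(\sum_{\cG_0}R_g-NR\Bigr)A-\Omega\succeq\frac\gamma2L_0-\Omega .
\]
On the other hand, $\sum_gx_gD_g^\T D_g\preceq\frac\gamma2(L_0+\Omega)$. The last constraint therefore holds, because $\lambda\ge\frac32\|\Omega\|_\op$.

\emph{Lower bound.} The computed point is within a factor of two of optimal, so it has $x\ge\gamma/8$. Apply Lemma~\ref{lem:count} to the family $(x,x_j,x_g)$ multiplied by $vv^\T$, for each $v\in\R^r$. This gives $\sum_{\cG_0}x_gB_g^\T B_g\succeq x\gamma\Sigma$. Drop the pairs outside $\cG_0$, and use \eqref{eq:split} and $x_g\le1$:
\[
\hS\succeq\frac{x\gamma}2L_0-\Omega+\lambda I\succeq\frac{\gamma^2}{16}L_0+\frac\lambda2I .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{th:exact} and~\ref{th:sharp} and Proposition~\ref{prop:clair}}
\begin{proof}[Proof of Theorem~\ref{th:exact}]
Here $\Omega=0$ and $\lambda=0$. By Proposition~\ref{prop:sandwich}, $\hS$ and $L_0$ have the same null space. Since $\Sigma\succ0$, this is the null space of $A$.
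\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $y_0=0,y_1,\dots,y_\ell\in\R^\ell$ be the vertices of a regular simplex with unit edges. Let $Y_i\in\R^{q\times r}$ be $y_i\otimes I_r$ padded with zero rows. Then $(Y_i-Y_{i'})^\T(Y_i-Y_{i'})=I_r$ for $i\ne i'$.

Choose labels $i_1,\dots,i_f\in[\ell]$ as evenly as possible, and let $z$ be the number of pairs of equal labels. Then $z=0$ if $\ell=f$. In general each label equals at most $\lceil f/\ell\rceil-1\le(f-1)/\ell$ others, so $z\le\binom f2/\ell$.

Take $A,A'$ with orthonormal rows and different row spaces, and let $W_0=0$. A first group of $K-2f$ clients reports zero. A second group reports $Y_{i_1}A,\dots,Y_{i_f}A$, and a third reports $Y_{i_1}A',\dots,Y_{i_f}A'$. Either the second or the third group may be declared contaminated. In both cases $B_g^\T B_g=K^{-2}I$ for exactly $N-z$ benign pairs, and $B_g=0$ for the others. Thus $\theta N=1+z/(N-z)$. The result follows from $N-z\ge f(K-2f)$.
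\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clair}]
Take unit vectors $u\in\R^q$ and $v\in\R^p$ with $Av=0$. Let every contaminated client report $W_0+Ka\,uv^\T$, where $a>0$. Then $b:=\|DP_A\|_*$ does not depend on $a$.

Suppose $(L,S)$ solves \eqref{eq:clair} and $\row(L)=\row(A)$. Then $S_gP_A^\perp=D_gP_A^\perp$, so $\|S_g\|_\F\ge\|D_gP_A^\perp\|_\F$. Comparison with the feasible pair $(DP_A,DP_A^\perp)$ gives $\|L\|_*\le b$, and hence $\|S_gP_A\|_\F\le2b$. For each of the $m(K-m)$ mixed pairs, it follows that $\|S_gv\|=a$ and $\|S_g\|_\F^2\le a^2+4b^2$.

By optimality, the two terms of the objective have a common subgradient $Y$. As a nuclear-norm subgradient at a rank-$r$ matrix, $Y$ has $\|Y\|_\op\le1$ and $\|Y\|_\F^2\ge r$. As a subgradient of the block penalty, it has $\|Y_g\|_\F\le\xi$ for all $g$, and $Y_g=\xi S_g/\|S_g\|_\F$ on mixed pairs. Therefore $\xi^2\ge r/G$ and
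\[
1\ge\|Yv\|^2\ge\frac{rm(K-m)}G\cdot\frac{a^2}{a^2+4b^2}.
\]
This fails for large $a$, and the choice of $a$ does not depend on $\xi$.
\end{proof}

\section{Proofs for stable recovery (Section 5.3)}
\subsection{Supporting results}
For a family $y=(y_g)_{g\in\cG}$, define the norms
\[
\rho(y)=\sup\Bigl\{\Bigl\|\sum_gc_gy_g\Bigr\|_\F:\ \|c\|_\infty\le1,\ \|c\|_2^2\le fK\Bigr\},\qquad
\tn y=\Bigl\|\sum_gy_g\Bigr\|_\F+\rho(y).
\]
Families indexed by $\cG_0$ are extended by zero. Multiplying all the $y_g$ on one side by the same matrix multiplies $\tn y$ by at most its spectral norm. Writing $\sum_gc_gY_g^\T Y'_g$ as a product of two stacked matrices gives
\begin{equation}\label{eq:product}
\tn{(Y_g^\T Y_g')}\le2\Bigl\|\sum_gY_g^\T Y_g\Bigr\|_\op^{1/2}\Bigl(\sum_g\|Y_g'\|_\F^2\Bigr)^{1/2}.
\end{equation}
The roles of $Y$ and $Y'$ on the right may be exchanged.

The proof of part (ii) below adapts Rietz's Gaussian rounding argument \cite{rietz}.

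\begin{lemma}\label{lem:R}
(i) Let $u$ be a unit vector, and let vectors $v_g$ satisfy $\|v_g\|\le1$ and $\sum_g\|v_g\|^2\le fK$. Then $\|\sum_gy_g\otimes(u-v_g)\|_\F^2\le2\cR(y)$.

(ii) We have $\cR(y)\le5\tn y^2$.
\end{lemma}
\begin{proof}
The minimization in the definition of $\cR$ is strictly feasible. By semidefinite duality, its value is
\begin{equation}\label{eq:dual}
\max\{\langle\Gamma(y),Y\rangle:\ Y\succeq0,\ Y_{gg}\le1,\ \tr Y\le fK\}.
\end{equation}
The Gram matrix of the $v_g$ is feasible here, with objective value $\|\sum_gy_g\otimes v_g\|_\F^2$. Part (i) follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.

For (ii), let $Y$ be feasible in \eqref{eq:dual} and draw $z\sim\mathcal N(0,Y)$. Put $\alpha_g=\pr(|z_g|\le1)\ge2/3$. Let $c_g$ be $z_g$ clipped to $[-1,1]$ and then divided by $\alpha_g$. Gaussian integration by parts gives $\E cz^\T=Y$, so $\E cc^\T-Y=\E(c-z)(c-z)^\T\succeq0$. Also $\|c\|_\infty\le3/2$ and $\E\|c\|_2^2\le\frac94fK$. Hence
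\[
\langle\Gamma(y),Y\rangle\le\E\Bigl\|\sum_gc_gy_g\Bigr\|_\F^2\le\rho(y)^2\,\E\Bigl(\|c\|_\infty^2+\frac{\|c\|_2^2}{fK}\Bigr)\le\frac92\rho(y)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
Suppose $c_*>0$ and $\sum_{g\in\cG_0}\langle\Phi_g,Q_g\rangle\ge c_*\tr Q$ for every family in $\cQ_n$. For any $\vartheta^*\in\R^n$, put $\psi^*=(\psi_g(\vartheta^*))_{g\in\cG_0}$. Then the output of \eqref{eq:score} satisfies $\|\widehat\vartheta-\vartheta^*\|\le8\tn{\psi^*}/c_*$.
\end{lemma}
\begin{proof}
Take the single column $U=(1,\vartheta^{*\T})^\T$, with $U_g=1\{g\in\cG_0\}U$ and the benign family. This point is feasible and has objective value $\cR(\psi^*)$. So the computed point, with $y_g=[\,b_g,-\Phi_g\,]U_g$, has $\cR(y)\le2\cR(\psi^*)$.

At the computed point, let $u^\T$ and $u_g^\T$ be the first rows of $U$ and $U_g$, and let $\Pi=[-\vartheta^*,I_n]$. Then $\|u\|=1$, $\widehat\vartheta-\vartheta^*=\Pi Uu$, and
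\[
\Phi_g\Pi U_g=\psi_g(\vartheta^*)u_g^\T-y_g .
\]
Apply the hypothesis to the image of the computed family under $Q\mapsto\Pi Q\Pi^\T$. Since $Q_g=U_gU^\T$,
\[
c_*\|\Pi U\|_\F^2\le\Bigl\langle\sum_{\cG_0}\Phi_g\Pi U_g,\ \Pi U\Bigr\rangle
\le\Bigl(\Bigl\|\sum_{\cG_0}\psi_g^*u_g^\T\Bigr\|_\F+\Bigl\|\sum_{\cG_0}y_g\Bigr\|_\F\Bigr)\|\Pi U\|_\F .
\]
We bound both sums by Lemma~\ref{lem:R}(i). For the first, take $v_g=u-u_g$ on $\cG_0$ and $v_g=0$ elsewhere. On $\cG_0$ we have $\|v_g\|^2=(Q-Q_g)_{11}\le1$, and Lemma~\ref{lem:count} gives $\sum_g\|v_g\|^2\le N\le fK$. For the second, take the scalars $1$ and $v_g=1\{g\notin\cG_0\}$, noting that at most $fK$ pairs lie outside $\cG_0$. Therefore
\[
c_*\|\widehat\vartheta-\vartheta^*\|\le c_*\|\Pi U\|_\F\le\sqrt{2\cR(\psi^*)}+\sqrt{2\cR(y)}\le(2+\sqrt2)\sqrt5\,\tn{\psi^*}\le8\tn{\psi^*}.
\]
The second inequality holds at every feasible point. So the sublevel sets of \eqref{eq:score} are bounded in the Gram variables, and the minimum is attained.
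\end{proof}

The next lemma controls the noise without any bound on the leverage of individual clients.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:noise} hold. Let $\mathcal L_g:\R^n\to\R^{q\times p}$, $g\in\cG_0$, be deterministic linear maps with adjoints $\mathcal L_g^*$, such that $\sum_g\|\mathcal L_gv\|_\F^2\le\|v\|^2$ for all $v$. For a fixed choice of sign, put $y_g=\mathcal L_g^*(\Xi^{(j)}\pm\Xi^{(k)})/K$ for $g=(j,k)$. Then, with probability at least $1-e^{-t}$,
\[
\tn y\le C\tau\sqrt{(n+f+t)/K}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v$ and $t'\ge1$. Put $Y_g=\mathcal L_gv$, and for $j\in\cC$ define
\[
a_j^2=\sum_{g\ni j}\|Y_g\|_\F^2,\qquad z_j^2=\sum_{g\ni j}\langle Y_g,\Xi^{(j)}\rangle^2 .
\]
Then $\sum_ja_j^2\le2$. The $z_j^2$ are independent, and $\|z_j^2\|_{\psi_1}\le C\tau^2a_j^2$ by the triangle inequality.

First, $\sum_g\langle y_g,v\rangle=K^{-1}\sum_j\langle M_j,\Xi^{(j)}\rangle$, where $M_j$ is a signed sum of the $Y_g$ with $g\ni j$. Since $\|M_j\|_\F^2\le Ka_j^2$, Hoeffding's inequality bounds the absolute value of this sum by $C\tau\sqrt{t'/K}$, except with probability $e^{-t'}$.

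Next, let $c$ be admissible in the definition of $\rho$, and put $d_j^2=K^{-1}\sum_{g\ni j}c_g^2$. Then $d_j\le1$ and $\sum_jd_j^2\le2f$, so $\sum_jd_j^2(a_j^2+1/f)\le4$. Two applications of Cauchy--Schwarz give
\[
\Bigl|\sum_gc_g\langle y_g,v\rangle\Bigr|\le\frac1{\sqrt K}\sum_jd_jz_j\le\frac2{\sqrt K}\Bigl(\sum_j\frac{z_j^2}{a_j^2+1/f}\Bigr)^{1/2}.
\]
The last sum does not depend on $c$. Its terms have $\psi_1$ norms at most $C\tau^2w_j$, where $w_j=\min(1,fa_j^2)$ and $\sum_jw_j^2\le\sum_jw_j\le2f$. By Bernstein's inequality, it is at most $C\tau^2(f+t')$, except with probability $e^{-t'}$.

Both $|\sum_g\langle y_g,v\rangle|$ and $\sup_c|\sum_gc_g\langle y_g,v\rangle|$ are seminorms in $v$. Their suprema over the sphere are at most twice their maxima over a $1/2$-net, which can be chosen with at most $5^n$ points. A union bound with $t'=t+n\log5+\log2$ finishes the proof.
\end{proof}

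\subsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
\emph{Step 1: the event.} Let $\omega=\|K^{-1}\sum_{k\in\cC}\Xi^{(k)\T}\Xi^{(k)}\|_\op$. For unit vectors $(u_k)\in\R^{mq}$ and $v\in\R^p$, the sum $\sum_ku_k^\T\Xi^{(k)}v$ has $\psi_2$ norm at most $C\tau$. A union bound over $1/4$-nets of the two spheres gives
\begin{equation}\label{eq:omega}
\omega\le C\tau^2\{q+(p+t)/K\}
\end{equation}
with probability at least $1-e^{-t}$.

Put $\widetilde B_g=B_g\Sigma^{-1/2}$, so that $\sum_{\cG_0}\widetilde B_g^\T\widetilde B_g=I$. Lemma~\ref{lem:noise}, with $\mathcal L_g\Theta=\widetilde B_g\Theta$ and $n=rp$, gives
\begin{equation}\label{eq:first}
\tn{(\widetilde B_g^\T\Xi_g)}\le C\tau\sqrt{(rp+f+t)/K}
\end{equation}
with probability at least $1-e^{-t}$. Neither event involves the contaminated reports, and the rest of the proof is deterministic on their intersection. For $C_0$ large, \eqref{eq:pairs} and \eqref{eq:omega} give $2\|\Omega\|_\op\le4(h^2+\omega)\le\lambda$. So Proposition~\ref{prop:sandwich} applies.

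\emph{Step 2: the pilot.} Since $\Sigma\succeq\kappa I/4$, we have $\lambda_r(\hS)\ge\gamma^2\kappa/64$. Together with \eqref{eq:window}, this gives
\[
\|F\|_\op^2\le64/(\gamma^2\kappa),\qquad\lambda\|F\|_\op^2\le\gamma/12 .
\]
Now use $F^\T\hS F=I$ in Proposition~\ref{prop:sandwich}:
\begin{equation}\label{eq:white}
\tfrac14I\preceq F^\T L_0F\preceq16\gamma^{-2}I,\qquad F^\T\Omega F\preceq\tfrac\gamma{24}I .
\end{equation}
Also $\lambda_r(\hS)P_A^\perp\hV\hV^\T P_A^\perp\preceq P_A^\perp\hS P_A^\perp\preceq3\lambda I$. Hence $\|P_A^\perp\hV\|_\op^2\le192\lambda/(\gamma^2\kappa)\le1/4$, and $\sigma_r(A\hV)\ge\sqrt3/2$. We may therefore define
\[
\Theta^*=(AF)^{-1}A,\qquad J=I-F\Theta^*=I-\hV(A\hV)^{-1}A .
\]
These satisfy $AJ=0$ and $\|J\|_\op\le3$.

\emph{Step 3: curvature.} The scores \eqref{eq:reg} have $\Phi_g=I_p\otimes Z_g^\T Z_g$. Given a family in $\cQ_{rp}$, sum the $p$ diagonal $r\times r$ blocks of each member. This gives a family $(Q',Q_j',Q_g')\in\cQ_r$ with $\tr Q'=\tr Q$. Apply Lemma~\ref{lem:count} to its image under $Q'\mapsto(AF)Q'(AF)^\T$. By \eqref{eq:split} and \eqref{eq:white},
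\[
\sum_{\cG_0}\langle\Phi_g,Q_g\rangle=\sum_{\cG_0}\langle Z_g^\T Z_g,Q_g'\rangle
\ge\Bigl\langle\frac\gamma2F^\T L_0F-F^\T\Omega F,\ Q'\Bigr\rangle\ge\frac\gamma{12}\tr Q .
\]

\emph{Step 4: the scores at $\Theta^*$.} For $g\in\cG_0$, we have $D_g-Z_g\Theta^*=D_gJ=E_gJ$. Thus
\[
\psi_g^*=F^\T A^\T\Sigma^{1/2}(\widetilde B_g^\T\Xi_g+\widetilde B_g^\T H_g)J+F^\T(E_g^\T H_g+H_g^\T\Xi_g)J+(\Xi_gF)^\T\Xi_gJ .
\]
By \eqref{eq:pairs}, $\sum_{\cG_0}\|H_g\|_\F^2\le h^2$ and $\sum_{\cG_0}\Xi_g^\T\Xi_g\preceq\omega I$. So \eqref{eq:product} yields
\[
\tn{(\widetilde B_g^\T H_g)}\le2h,\qquad
\tn{(E_g^\T H_g+H_g^\T\Xi_g)}\le4\sqrt\lambda\,h,\qquad
\tn{((\Xi_gF)^\T\Xi_g)}\le2\sqrt r\,\|F\|_\op\,\omega .
\]
By \eqref{eq:white}, $\|\Sigma^{1/2}AF\|_\op\le4/\gamma$. Combining these bounds with \eqref{eq:first} and Step~2,
\[
\tn{\psi^*}\le\frac C\gamma\Bigl\{\tau\sqrt{\frac{rp+f+t}K}+h+\frac{\sqrt r\,\omega}{\sqrt\kappa}\Bigr\}\le\frac C\gamma\sqrt\kappa\,\Delta_t .
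\]
The last step uses \eqref{eq:omega} and $\tau^2(p+t)/K\le\kappa$. Lemma~\ref{lem:score} now gives $\|\widehat\Theta-\Theta^*\|_\F\le C\gamma^{-2}\sqrt\kappa\,\Delta_t$.

\emph{Step 5: the projector.} Since $A=AF\Theta^*$ and $\widehat\Theta\hP^\perp=0$,
\begin{equation}\label{eq:weighted}
\|\Sigma^{1/2}A\hP^\perp\|_\F=\|\Sigma^{1/2}AF(\Theta^*-\widehat\Theta)\hP^\perp\|_\F\le C\gamma^{-3}\sqrt\kappa\,\Delta_t .
\end{equation}
The two projectors have equal rank, so $\|\hP-P_A\|_\F=\sqrt2\|A\hP^\perp\|_\F$. The theorem follows from $\Sigma\succeq\kappa I/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Constants in this proof may depend on $\zeta$, and $W_0=0$ throughout. It suffices to prove the bound for each term of $\Delta_0$ separately. For the terms involving $\tau$, we may assume $\tau>0$.

We use the following two-point principle. Suppose one law of the reports can be written, for each $i\in\{0,1\}$, as a mixture that gives weight at least $3/4$ to admissible models with projector $P_i$. Under this law, one of the events $\{\|\widetilde P-P_i\|_\F\ge\frac12\|P_0-P_1\|_\F\}$ has probability at least $1/2$. So some admissible model has error at least $\frac12\|P_0-P_1\|_\F$ with probability at least $1/4$.

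\emph{A reference design.} We construct $B^{(1)},\dots,B^{(K)}$ with three properties:
\begin{enumerate}
\item[(a)] every $\cC$ with $|\cC|\ge K-f$ has margin $\gamma_0$ and $\Sigma_B\succeq\kappa I$;
\item[(b)] $\sum_kB^{(k)\T}B^{(k)}\preceq C_1K\kappa I$, with $C_1\ge1$;
\item[(c)] at most $20f$ of the matrices are nonzero.
\end{enumerate}
If $f>K/20$, rescale a realization from Lemma~\ref{lem:margin}(ii), which exists for $K\ge K_0$. If $f\le K/20$, let $B^{(k)}=\sqrt{K\kappa/f}\,[I_r,0]^\T$ for $k\le8f$, and $B^{(k)}=0$ otherwise. Any admissible $\cC$ then contains $n_1\ge7f$ nonzero clients and $n_0\ge K/2$ zero clients. Hence $\theta N=N/(n_0n_1)\le2/7$ and $\Sigma_B\succeq\Sigma=n_0n_1\kappa(fK)^{-1}I\succeq\kappa I$. Lemma~\ref{lem:margin}(i) gives (a), and (b) and (c) are immediate.

Let $A_0=[I_r,0]$. For $\phi\in[0,1]$, obtain $A_\phi$ by rotating its first row through the angle $\phi$ towards coordinate $r+1$. Then $\|A_\phi-A_0\|_\F\le\phi$, and the two projectors are at distance $\sqrt2\sin\phi\ge\phi$.

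\emph{Misalignment.} Take $\cC=[K]$, no noise, and reports $B^{(k)}A_0$. These arise from $A=A_0$ with $H^{(k)}=0$. They also arise from $A=A_\phi$ with $H^{(k)}=B^{(k)}(A_0-A_\phi)$. By (b), both models are admissible for $\phi=h/\sqrt{C_1\kappa}\le1$. In the remaining constructions, $H^{(k)}=0$.

\emph{Contamination.} We use the mixture argument of Chen, Gao and Ren \cite{cgr}. For $i\in\{0,\phi\}$, let $\mu_{k,i}$ be the density of $B^{(k)}A_i$ plus independent $\mathcal N(0,\tau^2)$ entries. Let $d_k$ be the total variation distance between $\mu_{k,0}$ and $\mu_{k,\phi}$. Pinsker's inequality, Cauchy--Schwarz, (b) and (c) give
\[
\sum_kd_k\le\frac1{2\tau}\sum_k\|B^{(k)}(A_\phi-A_0)\|_\F\le\frac\phi{2\tau}\sqrt{20fC_1K\kappa}\le\frac f4
\]
for $\phi=c\tau\sqrt{f/(K\kappa)}\le1$ with $c$ small. For either $i$, the density $\max(\mu_{k,0},\mu_{k,\phi})/(1+d_k)$ is a mixture of $\mu_{k,i}$ and a contaminating law of weight $d_k/(1+d_k)$. The product of these densities is thus a mixture over contaminated sets, under which the benign errors remain independent Gaussians. By Markov's inequality, sets of size greater than $f$ have total weight at most $1/4$. All other sets give admissible models by (a), so the two-point principle applies.

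\emph{Parametric error.} Let $d=r(p-r)\ge rp/2$. If $d$ is below a fixed constant, the contamination bound already covers this term, since $f\ge1$. So assume $d$ is large.

At least half of the matrices in $\{\pm1\}^{r\times(p-r)}$ have spectral norm at most $C\sqrt p$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of all sign matrices. Greedy selection gives at least $e^{d/8}/2$ sign matrices $S$ with $\|S\|_\op\le C\sqrt p$, any two of which satisfy $d\le\|S-S'\|_\F^2\le4d$.

Let $a=c\tau/\sqrt{K\kappa}$, so that $\|aS\|_\op\le1$ for small $c$. Put $O_S=(I+a^2SS^\T)^{1/2}$ and $A_S=O_S^{-1}[I_r,aS]$, which has orthonormal rows. Consider the model with $\cC=[K]$, right factor $A_S$, left factors $B^{(k)}O_S$ and independent $\mathcal N(0,\tau^2)$ errors. It is admissible, because an invertible right multiplication preserves the margin and $O_S\Sigma_BO_S\succeq\kappa O_S^2\succeq\kappa I$.

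The means are $B^{(k)}[I_r,aS]$. By (b), the pairwise Kullback--Leibler divergences are at most $2C_1c^2d$. The columns of $[-aS'^\T,I_{p-r}]^\T(I+a^2S'^\T S')^{-1/2}$ form an orthonormal basis of the null space of $A_{S'}$. Therefore
\[
\|P_{A_S}-P_{A_{S'}}\|_\F\ge\|A_SP_{A_{S'}}^\perp\|_\F=a\|O_S^{-1}(S-S')(I+a^2S'^\T S')^{-1/2}\|_\F\ge a\sqrt d/2 .
\]
By Fano's inequality, every test among these models has maximal error probability at least $1-(2C_1c^2d+\log2)/(d/8-\log2)$. This is at least $1/2$ for small $c$ and large $d$, which gives the term $\tau\sqrt{rp/(K\kappa)}$.

\emph{Unknown error covariance.} This is a quantitative form of the non-identifiability of Gaussian errors-in-variables models \cite{reiersol}. Take $\cC=[K]$, and draw the entries of all $B^{(k)}$ independently from $\mathcal N(0,v)$, where $v=C_2\kappa/q$. By Lemma~\ref{lem:margin}(ii), the draw is admissible with probability at least $3/4$ when $C_2\ge1$ and $K_0$ are large.

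Since $p\ge2r$, there are rank-$r$ projectors $P_0,P_1$ whose $r$ principal angles all have sine $\tau^2/(2v)\le1/2$. Under hypothesis $i$, let the error rows be independent $\mathcal N(0,\Omega_i)$, where
\[
\Omega_0=\tau^2I/2,\qquad\Omega_1=\tau^2I/2+v(P_0-P_1).
\]
As $\|P_0-P_1\|_\op=\tau^2/(2v)$, we have $0\preceq\Omega_i\preceq\tau^2I$, so Assumption~\ref{ass:noise} holds. After averaging over the left factors, the rows of all reports are independent centered Gaussians with covariance $vP_0+\Omega_0=vP_1+\Omega_1$. The two-point principle applies with $\|P_0-P_1\|_\F=\sqrt{2r}\,q\tau^2/(2C_2\kappa)$.
\end{proof}

\section{Proof for collaborative-set recovery (Section 5.4)}
\begin{proof}[Proof of Corollary~\ref{cor:set}]
A net argument and a union bound give $\max_k\|\Xi^{(k)}\|_\F\le C\tau\sqrt{pq+t+\log K}$ with probability at least $1-e^{-t}$. For every pair,
\[
\|(\hW^{(j)}-\hW^{(k)})\hP^\perp-(W^{(j)}-W^{(k)})P_A^\perp\|_\F\le2B\|\hP-P_A\|_\op+2\max_i\|\Xi^{(i)}\|_\F .
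\]
Benign pairs have $\|(W^{(j)}-W^{(k)})P_A^\perp\|_\F\le2B\delta$. Intersect with the event of Theorem~\ref{th:upper}. The voting statistic is then at most $\eta_t$ on benign pairs and at least $\beta_{\min}-\eta_t$ on mixed pairs. So a benign client has at least $m-1\ge f$ votes, and a contaminated client has at most $f-1$.
\end{proof}

\section{Proof for error analysis (Section 6)}
\begin{proof}[Proof of Theorem~\ref{th:gain}]
Put $\mathcal E^2=h^2+q\tau^2\{r+(p+t)/K\}$. Since $r\le q$, $f\le K$ and $q\tau^2\le\kappa$, we have $\kappa\Delta_t^2\le C\mathcal E^2$. Work on the event from the proof of Theorem~\ref{th:upper}, intersected with that of Lemma~\ref{lem:noise} for $\mathcal L_g=K^{-1}\mathrm{Id}$, $n=pq$ and the plus sign. Define
\[
M^*=(W_0+\bar BA)\hP^\perp,\qquad Y^{(k)}=W^{(k)}\hP^\perp-M^*=\{(B^{(k)}-\bar B)A+H^{(k)}\}\hP^\perp .
\]
By \eqref{eq:weighted}, $\Sigma_B\preceq4\Sigma$ and $m\ge K/2$,
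\begin{equation}\label{eq:Y}
\frac1m\sum_{k\in\cC}\|Y^{(k)}\|_\F^2\le8\|\Sigma^{1/2}A\hP^\perp\|_\F^2+4h^2\le C\gamma^{-6}\mathcal E^2 .
\end{equation}

The scores \eqref{eq:loc} have $\Phi_g=K^{-2}I$. By Lemma~\ref{lem:count}, Lemma~\ref{lem:score} applies with $c_*=K^{-2}\binom{m-f}2$. To bound $c_*$, note that $R\succeq\binom m2^{-1}\sum_{\cG_0}R_g$ in Assumption~\ref{ass:margin}. This gives $\gamma\Sigma\preceq\binom{m-f}2\binom m2^{-1}\Sigma$. Since $m\ge K/2+1$, it follows that $c_*\ge\gamma/8$.

On a benign pair,
\[
\psi_g(M^*)=\frac{Y^{(j)}+Y^{(k)}+(\Xi^{(j)}+\Xi^{(k)})\hP^\perp}{2K^2}.
\]
Use $\tn y\le2\sum_g\|y_g\|_\F$ for the terms in $Y$, and Lemma~\ref{lem:noise} for the terms in $\Xi$. Then
\[
\|\widehat M-M^*\|_\F\le\frac C\gamma\Bigl\{\frac1K\sum_{k\in\cC}\|Y^{(k)}\|_\F+\tau\sqrt{\frac{pq+f+t}K}\Bigr\}\le C\gamma^{-4}\mathcal E .
\]
Finally,
\[
\widetilde W^{(k)}-W^{(k)}=\Xi^{(k)}\hP+(\widehat M-M^*)-Y^{(k)},
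\]
and $m^{-1}\sum_{k\in\cC}\|\Xi^{(k)}\hP\|_\F^2\le2r\omega\le C\mathcal E^2$ by \eqref{eq:omega}. Combining the last two bounds with \eqref{eq:Y} proves the theorem.
\end{proof}

\end{document}
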